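\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ts}{T^{\star}}
\newcommand{\ms}{m^{\star}}
\newcommand{\ud}{\underline{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nx}{\mathrm{next}}

\title{Finding versus Certifying a Stable Matching\\ in Gaussian Bandit Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many noisy trial matches are needed to identify a stable matching when the error probability $\delta$ is not vanishingly small. The standard benchmark is $\Ts\log(1/\delta)$, where $\Ts$ measures the cost of certifying a stable matching that is already known. We determine how much more it can cost to find one. Consider markets with $n$ agents per side, a unique stable matching, unknown preferences on both sides, and unit-variance Gaussian rewards with means in $[0,1]$. For fixed $\delta\le 1/10$, the best achievable worst-case ratio of sample complexity to $\Ts$ is $n^{3/2}$, up to factors polynomial in $\log n$ and $\log\log\Ts$. The lower bound holds for all algorithms. The upper bound comes from an algorithm that solves polynomially many linear and convex programs of polynomial size, and that is also asymptotically optimal as $\delta\to0$. Without uniqueness the exponent is $2$. If the stable matching is unique and one side knows its preferences, we show only that the exponent lies between $1$ and $3/2$.
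\end{abstract}

\section{Introduction}
A platform that matches workers to firms often has to learn preferences from short trial engagements. Trials are costly, so the platform would like to stop as soon as it can name a matching that no worker and firm would jointly abandon. Pagare, Bandyopadhyay and Juneja \cite{pbj} studied this task as a pure exploration problem, with one pair tried in each round and with a unique stable matching. They derived a characteristic time $\Ts$ such that $\Ts\log(1/\delta)$ trials are necessary as the error probability $\delta$ tends to zero. They gave a Top-Two algorithm that attains this rate when one side knows its preferences. For two unknown sides they proposed an extension and supported it by experiments.

The program defining $\Ts$ takes the stable matching as an input. It therefore measures the cost of certifying the answer. The cost of finding the answer does not grow with $\log(1/\delta)$ and disappears in the limit. A platform, however, works with a moderate $\delta$ and a large market. Uniform sampling finds the answer with roughly $n^2\Ts$ trials when there are $n$ agents per side, while the known lower bound at fixed $\delta$ is of order $\Ts$. This leads to our question: \textit{how much harder is it to find a stable matching than to certify it, and can an efficient algorithm achieve the best possible ratio?}

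\textit{Pure exploration at moderate confidence}: Characteristic times are attained as $\delta\to0$ for best arm identification \cite{gk} and for problems with several correct answers \cite{dk}. Finite-confidence bounds for general algorithms appear in \cite{dkm,pbc}. In other pure exploration problems the characteristic time is known to understate the cost at moderate $\delta$ \cite{chen,sjr,akg}. Our algorithm first searches and then verifies with fresh samples, as in \cite{karnin,chen}. The new part is the search.

\textit{Matching bandit problem}: Elimination algorithms have been given for finding some stable matching \cite{hrz} and for finding the player-optimal one \cite{agd1,agd2}. Their bounds involve a minimum preference gap, or the gaps needed to certify optimality. Such gaps can be arbitrarily small while $\Ts$ stays bounded. In \cite{lwel}, noisy comparisons are collected until one matching is stable for all plausible rankings. We know of no earlier guarantee within a factor $o(n^2)$ of $\Ts$, and of no earlier lower bound on this factor that grows with $n$.

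\textit{Exact queries}: With noiseless comparisons and one unknown side, Bampis et al.\ \cite{bampis} showed that finding a stable matching is exactly as cheap as certifying one. They also showed that the ratio is $\Theta(n)$ for the matching that is optimal for the unknown side. With noisy rewards every comparison has its own unknown price, and our results show that the first of these statements then fails.

Our {\bf contributions}, all for unit-variance Gaussian rewards with means in $[0,1]$, are the following.
\begin{itemize}[leftmargin=*,nosep]
\item \textbf{Lower bound:} For two-sided learning and $\delta\le1/10$, every $\delta$-correct algorithm needs $\Omega(n^{3/2})\,\Ts$ samples on some market with a unique stable matching (Theorem~\ref{thm:lower}). A guarantee of order $\Ts\log(1/\delta)$ on all such markets is therefore impossible unless $\delta\le\exp(-\Omega(n^{3/2}))$.
\item \textbf{Algorithm:} On the same class of markets, the \texttt{Averaged-Certificate} algorithm matches this bound up to logarithmic factors and is asymptotically optimal (Theorem~\ref{thm:upper}). It is built from linear and convex programs of polynomial size.
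\item \textbf{Role of uniqueness:} If several stable matchings are allowed, the worst-case ratio is $n^2$ up to logarithmic factors, so uniform exploration is essentially optimal (Theorem~\ref{thm:multi}). Uniqueness thus saves a factor of about $\sqrt n$, although our algorithm never verifies it.
\end{itemize}

\textit{Relevance of fractional certificates}: The search repeatedly chooses a cheap fractional proof of stability that is consistent with the data. It tests the comparisons on which these proofs rely most. In the average of the proofs, each false comparison then has little weight. Many different false comparisons could still combine to hide one blocking pair, and a quadratic inequality rules this out. Uniqueness then forces the averaged fractional matching to be close to the true one. We use three classical ideas: the linear description of stable matchings \cite{vv}, its self-duality \cite{rrv}, and rotations \cite{gi}. Rotations were also used as short certificates in \cite{gt}.

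\textit{Roadmap}: Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:two} treats two-sided learning, with the lower bound followed by the algorithm and its guarantees. Section~\ref{sec:one} treats one-sided learning and multiple stable matchings. Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\textit{Limitations}: Our bounds on the ratio to $\Ts$ are tight in the worst case, and many markets will be easier. We do not determine the exponent for one-sided learning with a unique stable matching. Rewards are Gaussian, independent and stationary. The constants are large, and we report no experiments.

\section{Preliminaries}\label{sec:prelim}
There are $M$ players and $K\ge\max\{M,2\}$ arms, together called agents. A \emph{pair} consists of a player and an arm, and $E_v$ is the set of pairs containing the agent $v$. A \emph{market} $u$ specifies a mean $u_v(e)\in[0,1]$ for each agent $v$ and each $e\in E_v$. The means of any one agent are distinct, and we write $f\succ_v e$ if $u_v(f)>u_v(e)$. A \emph{matching} $m$ is a set of $M$ disjoint pairs. If $v$ is matched, $m_v$ is the pair containing it. A pair $e\notin m$ \emph{blocks} $m$ if each $v\in e$ is unmatched or has $e\succ_v m_v$. A matching with no blocking pair is \emph{stable}. Deferred Acceptance always produces one \cite{gi}.

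In each round the learner samples a pair $e$. In \emph{two-sided learning} it observes independent $\mathcal N(u_v(e),1)$ rewards for both $v\in e$. In \emph{one-sided learning} it knows the arms' rankings and observes the player's reward. It stops at a time $\tau$ and announces a matching. Learning is two-sided unless stated otherwise. The letters $c_0$ and $C$ denote positive absolute constants.

\begin{definition}
An algorithm is $\delta$-correct if, on every market, it stops and announces an unstable matching with probability at most $\delta$.
\end{definition}

Fix a matching $m$. For $e\notin m$ and a matched agent $v\in e$, let $d_{v,e}=u_v(m_v)-u_v(e)$. Sums and maxima of such terms range over the matched $v\in e$. Define the convex program
\begin{equation}\label{eq:LO}
T(d,m)=\min_{N\ge0}\ \sum_e N_e\qquad\text{s.t.}\qquad
\sum_{v\in e}\frac{(d_{v,e})_+^2}{1/N_e+1/N_{m_v}}\ \ge\ 2\quad\text{for all } e\notin m,
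\end{equation}
where $1/0=\infty$. Its value is finite exactly when $m$ is stable. The \emph{characteristic time} is $\Ts(u)=\min_m T(d,m)$.

If the stable matching is unique, \eqref{eq:LO} is the Gaussian case of the program \texttt{LO2} of \cite{pbj}. The change-of-measure argument used there gives $\E_u[\tau]\ge\Ts(u)\log(1/(2.4\delta))$ for every $\delta$-correct algorithm. With several stable matchings, $\Ts$ is the constant in the asymptotic lower bound of \cite{dk}. For one-sided learning, $\Ts$ is defined by deleting the constraints of pairs whose arm prefers its partner, and keeping only the player's term in the others.

We also use \eqref{eq:LO} with estimates in place of $d$. Put
\[
g_e=\max_{v\in e}d_{v,e},\qquad H(d,m)=\sum_{e\notin m}g_e^{-2}.
\]
\begin{lemma}\label{lem:T}
Let $d$ be any array with $g_e>0$ for all $e\notin m$.
\begin{enumerate}[label=(\alph*),nosep]
\item $H(d,m)\le T(d,m)\le 8H(d,m)$.
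\item If $0<\eps<1/3$ and $d_{v,e}-\eps g_e\le\ud_{v,e}\le d_{v,e}$ for all $v,e$, then $T(\ud,m)\le(1-3\eps)^{-2}\,T(d,m)$.
\end{enumerate}
\end{lemma}
Since true gaps are at most $1$, part (a) gives $\Ts\ge MK-M\ge MK/2$ in two-sided learning.

\section{Two-sided Learning}\label{sec:two}
We begin with the lower bound. It holds even if the learner is promised that the stable matching is unique.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $M=K=n\ge20$. Suppose an algorithm errs with probability at most $1/10$ on every market with a unique stable matching. Then there is such a market $u$ with
\[
\E_u[\tau]\ \ge\ c_0\,n^{3/2}\,\Ts(u).
\]
\end{theorem}

The construction places $\Theta(n)$ small markets, called stages, on the same agents. Each stage has $L=\Theta(\sqrt n)$ rows, and each row contains $L$ close comparisons. In every row but one, a single hidden comparison is reversed. The stable matching lies in the stage of the exceptional row. To certify it, we check that whole row and one comparison in each other row of its stage, at a cost of $O(L)$ comparisons. To find it, we must search a constant fraction of all $\Theta(nL)$ rows, at a cost of $\Omega(L)$ each. The rows are modeled on the AND-of-ORs example from decision tree complexity \cite{bdw}. The main work is to realize them on $n$ agents while keeping the stable matching unique.

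\paragraph{Fractional Certificates}
A \emph{claim} is a triple $c=(v,f,e)$ with distinct $f,e\in E_v$. It asserts that $v$ prefers $f$ to $e$. Its margin is $d(c)=u_v(f)-u_v(e)$, and it is \emph{false} if $d(c)<0$.

A \emph{fractional matching} is a vector $x\ge0$ on pairs with $x(E_v)=1$ for players and $x(E_v)\le1$ for arms. Here $x(F)=\sum_{f\in F}x_f$. A \emph{fractional certificate} is a fractional matching $x$ together with weights $y$ on claims such that
\begin{equation}\label{eq:cert}
0\le y_{v,f,e}\le x_f\ \ \text{for every claim},\qquad
x_e+\sum_{v\in e}\ \sum_{f\in E_v\setminus\{e\}}y_{v,f,e}\ \ge\ 1\ \ \text{for every pair } e.
\end{equation}
An integral certificate is a matching together with a reason why each other pair does not block it. The reasons may be false. We measure the true instability of $x$ by
\[
\xi_e(x)=\Big(1-x_e-\sum_{v\in e}x\big(\{f\in E_v:f\succ_v e\}\big)\Big)_+,\qquad
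\Xi(x)=\max_{S}\sum_{e\in S}\xi_e(x),
\]
where $S$ ranges over all sets of disjoint pairs.

\begin{lemma}[Rounding]\label{lem:round}
If $\ms$ is the only stable matching, then every fractional matching $x$ satisfies $x_e\ge1-5\,\Xi(x)$ for all $e\in\ms$.
\end{lemma}

\begin{lemma}[Light false claims]\label{lem:light}
Let $(x,y)$ be a fractional certificate in any market, and let $\omega,\lambda,Q>0$. Assume that
\begin{enumerate}[label=(\roman*),nosep]
\item every false claim has $y_c\le\lambda$, and $y_c=0$ whenever $d(c)<-\omega$;
\item the claims with $|d(c)|\le\omega$ have total weight at most $Q$.
\end{enumerate}
Then $\Xi(x)\le\sqrt{10M\lambda Q}$.
\end{lemma}

These lemmas explain the exponent. Given a budget $B\approx\Ts$, we will choose $\omega$ so that a certificate of cost $B$ puts weight $O(Q)$ on claims with $|d(c)|\le\omega$. Estimating all means to accuracy $\omega$ takes about $MKB/Q$ samples. Reducing $\lambda$ to order $1/(MQ)$ takes about $MQ$ certificates, at $B$ samples each. The two costs balance at $Q=\sqrt K$.

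\paragraph{Averaged-Certificate Algorithm (\texttt{AC})}
The inputs are $\delta\in(0,1)$ and $\eps\in(0,1/12]$. Let $R=\lceil10^4M\sqrt K\log_2K\rceil$. The algorithm runs in phases $j=1,2,\dots$, each with fresh samples and with parameters
\[
B=2^jMK,\qquad \omega=K^{1/4}B^{-1/2},\qquad \ell=\log(6jK^3R/\eps).
\]
To \emph{measure} a claim $(v,f,e)$ to width $w$, draw $\lceil16\ell/w^2\rceil$ new samples of each of $f$ and $e$. Then form the interval of length $w$ centered at the empirical margin. Abandoning a phase means going to the next one.

\begin{enumerate}[leftmargin=*]
\item \emph{Explore.} Sample every pair $\lceil16\ell/\omega^2\rceil$ times. This measures all claims to width $\omega$ at once. Let $D(c)$ be the minimum of $1$ and the upper end of the interval for $c$. If no interval contains $0$, let $m$ be the output of Deferred Acceptance on the empirical means and go to step 4.
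\item \emph{Challenge.} Give every claim a counter, initially $0$. Repeat the following $R$ times.
\begin{itemize}[nosep]
\item By linear programming, find a fractional certificate $(x,y)$ that uses only claims with $D(c)\ge B^{-1/2}$ and satisfies $\sum_c y_c/D(c)^2\le B$. Abandon the phase if none exists.
\item Add $y_c$ to the counter of each claim $c$.
\item For each $c$ whose counter is at least $1$, measure $c$ to width $D(c)/2$ and reset its counter to $0$. Replace $D(c)$ by the upper end of the new interval if that is smaller.
\end{itemize}
\item \emph{Round.} Let $(\bar x,\bar y)$ be the average of the $R$ certificates, and let $m=\{e:\bar x_e>1/2\}$. Abandon the phase if $m$ is not a matching.
\item \emph{Estimate.} Declare all pairs outside $m$ active. For $h=0,1,\dots$, until no pair is active, do the following.
\begin{itemize}[nosep]
\item Charge $4^h$ for each active pair. Abandon the phase if the total charge exceeds $22B$.
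\item For each active $e$ and each matched $v\in e$, measure $(v,m_v,e)$ to width $\eps2^{-h}$. Let $\ud_{v,e}$ be the lower end of the interval. Deactivate $e$ if $\max_v\ud_{v,e}\ge2^{-h}$.
\end{itemize}
\end{enumerate}

\textbf{Stopping Rule}\quad If step 4 finishes, solve \eqref{eq:LO} for $(\ud,m)$, obtaining a value $\widehat T$ and a minimizer $\widehat N$. Put $\zeta=\sqrt{2\log(2j^2/\delta)}$ and $\zeta'=\sqrt{2\ell}$. Draw $n_e=\lfloor\widehat N_e(\zeta+\zeta')^2/2\rfloor+1$ new samples of each pair $e$. Let $\hat d_{v,e}$ be the resulting empirical differences, and let $\sigma_{v,e}^2=1/n_e+1/n_{m_v}$. Stop and announce $m$ if
\begin{equation}\label{eq:test}
\sum_{v\in e}\frac{(\ud_{v,e})_+\,\hat d_{v,e}}{\sigma_{v,e}^2}\ \ge\
\zeta\,\Big(\sum_{v\in e}\frac{(\ud_{v,e})_+^2}{\sigma_{v,e}^2}\Big)^{1/2}\qquad\text{for all } e\notin m.
\end{equation}
Otherwise go to the next phase.

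\paragraph{Theoretical Guarantees}
Call a phase \emph{clean} if every interval formed in it contains the true margin.

\begin{proposition}[One phase]\label{prop:phase}
Given the past, a phase is clean with probability at least $1-\eps$. Steps 1--4 always use at most $C(R+\eps^{-2})\ell B$ samples, and $\widehat T\le176B$ whenever they finish. If the market has a unique stable matching $\ms$ and the phase is clean, then:
\begin{enumerate}[label=(\alph*),nosep]
\item if steps 1--4 finish, then $m=\ms$, $\ud\le d$ and $\widehat T\le(1-3\eps)^{-2}\Ts$;
\item if $B\ge\Ts$, then they finish.
\end{enumerate}
\end{proposition}

\begin{theorem}[Sample complexity]\label{thm:upper}
\texttt{AC} is $\delta$-correct and stops almost surely on every market. On every market $u$ with a unique stable matching,
\[
\E_u[\tau]\ \le\ (1+C\eps)\,\Ts\log\frac1\delta\ +\ C\big(M\sqrt K\log K+\eps^{-2}\big)\Lambda\,\Ts,
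\qquad \Lambda=\log\frac{K\log(4\Ts)}{\eps}.
\]
On these markets the expected number of phases is at most $\log_2\Ts+2$. Each phase solves at most $R$ linear programs with $O(MK^2)$ variables and constraints, and at most one instance of \eqref{eq:LO}.
\end{theorem}

Take $\eps=\min\{1/12,\ (\log(1/\delta))^{-1/3}\}$. Then $\limsup_{\delta\to0}\E_u[\tau]/\log(1/\delta)\le\Ts$, so \texttt{AC} is asymptotically optimal on markets with a unique stable matching. For fixed $\delta$ and $M=K=n$, the same choice gives
\[
\E_u[\tau]=O\big(n^{3/2}\log n\,(\log n+\log\log(4\Ts))\big)\,\Ts,
\]
which matches Theorem~\ref{thm:lower} up to the logarithmic factors.

\section{One-sided Learning and Multiple Stable Matchings}\label{sec:one}
When the arms' rankings are known, $\Ts$ can be very small or even zero. The upper bound then includes the cost of trying each pair.

\begin{theorem}[One-sided learning]\label{thm:one}
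Consider one-sided learning.
\begin{enumerate}[label=(\alph*),nosep]
\item Theorem~\ref{thm:upper} holds for a one-sided version of \texttt{AC}, with $\Ts+MK$ in place of $\Ts$.
\item Let $n\ge4$ and $\delta\le1/10$. For every $\delta$-correct algorithm there is a market with at most $n$ agents per side and a unique stable matching on which $\E[\tau]\ge c_0\,n\,(\Ts+MK)$.
\end{enumerate}
\end{theorem}

Uniqueness enters the analysis of \texttt{AC}'s search through Lemma~\ref{lem:round}. The next result shows that the assumption cannot be dropped.

\begin{theorem}[Multiple stable matchings]\label{thm:multi}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Let $n\ge4$ and $\delta\le1/10$. In either learning model, for every $\delta$-correct algorithm there is a market with at most $n$ agents per side on which $\E[\tau]\ge c_0\,n^2(\Ts+MK)$.
\item In two-sided learning, a $\delta$-correct algorithm that explores uniformly and enumerates all matchings satisfies
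$\E_u[\tau]\le(1+C\eps)\Ts\log(1/\delta)+C\eps^{-2}MK\Lambda\Ts$ on every market. Here $\eps\in(0,1/12]$ is its parameter.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:concl}
For two-sided Gaussian markets at fixed confidence, finding a stable matching can cost $n^{3/2}$ times as much as certifying it when it is unique, and $n^2$ times as much in general. Both exponents are exact. The first is attained by an efficient algorithm that is also asymptotically optimal. The main open question is the exponent for one-sided learning with a unique stable matching. Our $n^{3/2}$ construction relies on unknown preferences on both sides. It would also be useful to know the exponent under the sequential preference condition and the $\alpha$-condition discussed in \cite{pbj}.

\begin{thebibliography}{99}\small
\bibitem{akg} A.~Al Marjani, T.~Koc\'ak and A.~Garivier. On the complexity of all $\eps$-best arms identification. arXiv:2202.06280, 2022.
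\bibitem{agd1} A.~Athanasopoulos, A.-M.~George and C.~Dimitrakakis. Probably correct optimal stable matching for two-sided markets under uncertainty. arXiv:2501.03018, 2025.
\bibitem{agd2} A.~Athanasopoulos, A.-M.~George and C.~Dimitrakakis. Probably correct optimal stable matching under two-sided uncertainty. arXiv:2607.04824, 2026.
\bibitem{bampis} E.~Bampis, K.~Dogeas, T.~Erlebach, N.~Megow, J.~Schl\"oter and A.~Trehan. Competitive query minimization for stable matching with one-sided uncertainty. APPROX, 2024.
\bibitem{bdw} H.~Buhrman and R.~de Wolf. Complexity measures and decision tree complexity: a survey. \emph{Theoretical Computer Science}, 288, 2002.
\bibitem{chen} L.~Chen, A.~Gupta, J.~Li, M.~Qiao and R.~Wang. Nearly optimal sampling algorithms for combinatorial pure exploration. COLT, 2017.
\bibitem{dk} R.~Degenne and W.~M.~Koolen. Pure exploration with multiple correct answers. NeurIPS, 2019.
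\bibitem{dkm} R.~Degenne, W.~M.~Koolen and P.~M\'enard. Non-asymptotic pure exploration by solving games. NeurIPS, 2019.
\bibitem{gs} D.~Gale and M.~Sotomayor. Some remarks on the stable matching problem. \emph{Discrete Applied Mathematics}, 11, 1985.
\bibitem{gk} A.~Garivier and E.~Kaufmann. Optimal best arm identification with fixed confidence. COLT, 2016.
\bibitem{gt} Y.~A.~Gonczarowski and C.~Thomas. Structural complexities of matching mechanisms. STOC, 2024.
\bibitem{gi} D.~Gusfield and R.~W.~Irving. \emph{The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.
\bibitem{hrz} H.~Hosseini, S.~Roy and D.~Zhang. Putting Gale \& Shapley to work: guaranteeing stability through learning. NeurIPS, 2024.
\bibitem{irving} R.~W.~Irving. Stable marriage and indifference. \emph{Discrete Applied Mathematics}, 48, 1994.
\bibitem{karnin} Z.~Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
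\bibitem{lwel} L.~W.~Liu, Z.~Wang, J.~Etesami and S.~Li. Islands of stability: tractable lattice structures for no-regret learning of super-stable matchings. arXiv:2611.37236, 2026.
\bibitem{pbj} T.~Pagare, A.~Bandyopadhyay and S.~Juneja. Optimal algorithms for bandit learning in matching markets. arXiv:2509.14466, 2025.
\bibitem{pbc} R.~Poiani, M.~Bernasconi and A.~Celli. Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475, 2025.
\bibitem{rrv} A.~E.~Roth, U.~G.~Rothblum and J.~H.~Vande Vate. Stable matchings, optimal assignments, and linear programming. \emph{Mathematics of Operations Research}, 18, 1993.
\bibitem{sjr} M.~Simchowitz, K.~Jamieson and B.~Recht. The simulator: understanding adaptive sampling in the moderate-confidence regime. COLT, 2017.
\bibitem{vv} J.~H.~Vande Vate. Linear programming brings marital bliss. \emph{Operations Research Letters}, 8, 1989.
\end{thebibliography}

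\clearpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Outline}
\begin{itemize}[nosep]
\item Appendix~\ref{app:lower} proves Lemma~\ref{lem:T} and Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:stop} analyzes the stopping rule.
\item Appendix~\ref{app:frac} proves Lemmas~\ref{lem:round} and~\ref{lem:light}.
\item Appendix~\ref{app:upper} proves Proposition~\ref{prop:phase} and all the upper bounds.
\item Appendix~\ref{app:multi} proves the lower bounds in Theorems~\ref{thm:one} and~\ref{thm:multi}.
\end{itemize}

We use two standard facts. The first is the \emph{Rural Hospitals Theorem} \cite{gs}: with strict and possibly incomplete preference lists, all stable matchings leave the same agents unmatched.

The second concerns an algorithm run up to a bounded stopping time under two arrays of means $u$ and $u'$. If $N_e$ is the number of samples of $e$, the chain rule and Pinsker's inequality give
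\begin{equation}\label{eq:KL}
\mathrm{KL}(\PP_u\|\PP_{u'})=\frac12\sum_e\E_u[N_e]\sum_{v\in e}\big(u_v(e)-u'_v(e)\big)^2,
\qquad \mathrm{TV}(\PP_u,\PP_{u'})\le\sqrt{\mathrm{KL}(\PP_u\|\PP_{u'})/2}.
\end{equation}

\section{Lower Bound}\label{app:lower}
\subsection{The characteristic time}
\begin{proof}[Proof of Lemma~\ref{lem:T}]
(a) The left side of the constraint for $e$ is at most $2g_e^2N_e$. Hence $N_e\ge g_e^{-2}$ and $T\ge H$. Conversely, for each $e\notin m$ give $4/g_e^2$ to $e$, and add $4/g_e^2$ to $m_v$ for an agent $v$ attaining $g_e$. This is feasible and has total $8H$.

(b) Let $N$ be optimal for $d$. Then $N_e\le8/g_e^2$ for all $e\notin m$. Otherwise we could reduce $N_e$ to $4/g_e^2$ and add $4/g_e^2$ to $N_{m_v}$ as in (a). That lowers the total and stays feasible, because $N_e$ occurs in only one constraint.

The constraint for $e$ says that the vector with entries $(d_{v,e})_+(1/N_e+1/N_{m_v})^{-1/2}$ has norm at least $\sqrt2$. It has at most two entries. Replacing $d$ by $\ud$ changes each by at most $\eps g_e\sqrt{N_e}\le\sqrt8\,\eps$. The norm therefore remains at least $\sqrt2-4\eps\ge\sqrt2(1-3\eps)$. So $(1-3\eps)^{-2}N$ is feasible for $\ud$.
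\end{proof}

\subsection{From lists to means}\label{app:lists}
We describe markets with at most $n$ agents per side by mutual preference lists. A list is a sequence of \emph{tiers}. A tier is a single partner or a set of partners written in braces. Unlisted partners are appended at the bottom, each in its own tier.

Put $\gamma=1/(n+1)$ and $\Delta=\gamma/(4n)$. A partner in the $k$th tier has mean $1-k\gamma$ plus an \emph{offset}. Offsets are $0$ unless specified, and never exceed $2\Delta$ in absolute value. All means then lie in $[0,1]$, and means in different tiers differ by at least $\gamma/2$.

Say that $v$ \emph{clearly rejects} $e\notin m$ if it ranks $m_v$ in a higher tier than $e$. Clearly rejected pairs contribute at most $4n^2/\gamma^2\le\Delta^{-2}$ to $H$ in total.

The listed pairs of any stable matching form a stable matching of the market in which only listed partners are acceptable. By the Rural Hospitals Theorem, the set of agents with a listed partner is thus the same in all stable matchings.

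\subsection{The construction}
Let $L=\lfloor\sqrt{n/5}\rfloor\ge2$ and $S=L^2$. We use $5S$ agents per side. The remaining agents form couples who list only each other, and we ignore them.

\textit{Template.} For each $t\in[L]$ there are players $p_{t,1},\dots,p_{t,L+1}$ and \emph{slots} $q_t,a_{t,2},\dots,a_{t,L+1}$. The slot $q_t$ is adjacent to $p_{t,1},\dots,p_{t,L}$. The slot $a_{t,i}$ is adjacent to $p_{t,i-1}$ and $p_{t,i}$.

Use one color for the slots $q_t$, a second for the $a_{t,i}$ with $i$ even, and a third for those with $i$ odd. Each color has at most $S$ slots. Add isolated edges, each joining a \emph{filler} player to a filler slot, until each color has exactly $S$ slots. There are now $3S$ players, called \emph{core players}. Each is adjacent to at most one slot of each color.

\textit{Stages.} The $3S$ \emph{core arms} are indexed by a color and an element of $\mathbb Z_S$. Number the slots of each color by $\mathbb Z_S$. In stage $s\in[S]$, slot number $i$ is occupied by the arm of the same color with number $i+s$. Write $q_t^s$ and $a_{t,i}^s$ for these arms. Each stage is a copy of the template on the same agents. Because a player has at most one slot of each color, no pair belongs to two stages.

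\textit{Selector.} There are further players $z_s,z'_s$ and arms $b_s,b'_s$ for $s\in[S]$. In all lists below, agents that do not exist are omitted. A group of core agents written without braces is listed in separate tiers, in any fixed order.
\begin{align*}
z_s&:\ b_{s-1}\succ\{b_s,q^s_1,\dots,q^s_L\} & b_s&:\ z_s\succ\text{core players}\succ z_{s+1}\\
b'_s&:\ z'_{s+1}\succ\{z'_s,p_{1,L+1},\dots,p_{L,L+1}\} & z'_s&:\ b'_s\succ\text{core arms}\succ b'_{s-1}
\end{align*}
Core players prefer early stages, and core arms prefer late ones:
\begin{align*}
\text{core player}&:\ (\text{stage }1)\succ b_1\succ(\text{stage }2)\succ b_2\succ\dots\succ(\text{stage }S)\succ b_S,\\
\text{core arm}&:\ (\text{stage }S)\succ z'_S\succ\dots\succ(\text{stage }2)\succ z'_2\succ(\text{stage }1)\succ z'_1.
\end{align*}
The block for stage $s$ in a filler's list is its one neighbor. The other blocks are
\begin{align*}
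p_{t,i}&:\ a^s_{t,i}\succ\{a^s_{t,i+1},q^s_t\}\quad(i\le L) & a^s_{t,i}&:\ p_{t,i-1}\succ p_{t,i}\\
p_{t,L+1}&:\ a^s_{t,L+1}\succ b'_s & q^s_t&:\ p_{t,L}\succ\dots\succ p_{t,1}\succ z_s.
\end{align*}

\textit{Offsets.} A \emph{row} is an index $\rho=(s,t)$, so there are $L^3$ rows. Fix distinct numbers $\theta_1,\dots,\theta_L\in[1,2]$. Row $(s,t)$ has $L+2$ nonzero offsets.
\begin{itemize}[nosep]
\item Its $i$th \emph{ordinary} offset is that of $p_{t,i}$ for $q^s_t$, where $i\in[L]$. It equals $-\Delta$.
\item Its two \emph{special} offsets are those of $z_s$ for $q^s_t$ and of $b'_s$ for $p_{t,L+1}$. They equal $-\theta_t\Delta/\sqrt L$.
\end{itemize}
To \emph{raise} an offset is to reverse its sign. For a vector $k=(k_\rho)$ with entries in $[L]$, define three kinds of market.
\begin{itemize}[nosep]
\item In $u^k$, the $k_\rho$th ordinary offset of each row $\rho$ is raised.
\item The market $u^{k,\rho}_0$ is the same, except that nothing in row $\rho$ is raised.
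\item The market $u^{k,\rho}$ is obtained from $u^{k,\rho}_0$ by raising both special offsets of row $\rho$.
\end{itemize}

\begin{lemma}\label{lem:hard}
For $\rho=(s,t)$, the market $u^{k,\rho}$ has a unique stable matching. The only pair of the form $(z_r,q^r_{t'})$ in it is $(z_s,q^s_t)$. Moreover $\Ts(u^{k,\rho})\le32L/\Delta^2$.
\end{lemma}
\begin{proof}
Let $m$ consist of the following pairs.
\begin{itemize}[nosep]
\item $(z_r,b_r)$ for $r<s$, the pair $(z_s,q^s_t)$, and $(z_r,b_{r-1})$ for $r>s$.
\item $(z'_{r+1},b'_r)$ for $r<s$, the pair $(p_{t,L+1},b'_s)$, and $(z'_r,b'_r)$ for $r>s$.
\item The unlisted pair $(z'_1,b_S)$, and the filler pairs of stage $s$.
\item $(p_{t,i},a^s_{t,i+1})$ for $i\le L$.
\item For each $t'\ne t$, writing $k'=k_{(s,t')}$: the pairs $(p_{t',i},a^s_{t',i+1})$ for $i<k'$, the pair $(p_{t',k'},q^s_{t'})$, and the pairs $(p_{t',i},a^s_{t',i})$ for $i>k'$.
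\end{itemize}

\emph{Stability and cost.} Every unlisted pair outside $m$ contains an agent with a listed partner, who clearly rejects it. Core players clearly reject later stages and the arms $b_r$ with $r\ge s$. Core arms clearly reject earlier stages and the players $z'_r$ with $r\le s$. The agents $z_r,z'_r$ with $r>s$, and $b_r,b'_r$ with $r<s$, hold their first choices and clearly reject everything else.

This leaves $(z_s,b_s)$, $(z'_s,b'_s)$ and the pairs in the blocks of stage $s$. The first two have $g_e\ge\Delta/\sqrt L$, by the raised special offsets.

In row $(s,t)$, the arm $a^s_{t,i}$ clearly rejects $p_{t,i}$. Each of the $L$ pairs $(p_{t,i},q^s_t)$ has $g_e\ge\Delta$.

Now take a row $(s,t')$ with $t'\neq t$. The players $p_{t',i}$ with $i>k'$, and the arms $a^s_{t',i}$ with $i\le k'$, hold the top entries of their blocks. The arm $q^s_{t'}$ clearly rejects $z_s$ and the players $p_{t',i}$ with $i<k'$. The only remaining pair is $(p_{t',k'},a^s_{t',k'+1})$, and it has $g_e\ge\Delta$.

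So $m$ is stable, and $H\le(2L+L+(L-1)+1)/\Delta^2=4L/\Delta^2$. Lemma~\ref{lem:T}(a) gives the bound on $\Ts$.

\emph{Uniqueness.} Let $m'$ be any stable matching. By Appendix~\ref{app:lists}, the agents without a listed partner in $m'$ are exactly $z'_1$ and $b_S$.

We show by downward induction on $r=S,\dots,s$ that $b_r$ has no listed partner or holds $z_{r+1}$. This is true for $r=S$. If it is true for some $r>s$, then $z_r$ must hold an arm it prefers to $b_r$. The only such arm is $b_{r-1}$, which completes the step. In particular $b_s$ prefers $z_s$ and all core players to its partner. Hence \emph{$z_s$ and all core players hold arms they prefer to $b_s$}.

Similarly, by upward induction on $r=1,\dots,s$, the player $z'_r$ has no listed partner or holds $b'_{r-1}$. Indeed, for $r<s$ this forces $b'_r$ to hold a player it prefers to $z'_r$, and the only one is $z'_{r+1}$. Hence \emph{$b'_s$ and all core arms hold players they prefer to $z'_s$}.

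It follows that no $z_r$ with $r<s$ holds a core arm. So $z_1$ holds $b_1$, then $z_2$ holds $b_2$, and so on up to $z_{s-1}$. The only remaining arm that $z_s$ prefers to $b_s$ is $q^s_t$. Likewise no $b'_r$ with $r>s$ holds a core player. So $b'_r$ holds $z'_r$ for $r=S,\dots,s+1$ in turn, and $b'_s$ holds $p_{t,L+1}$. Thus $m'$ agrees with $m$ on all selector agents.

The other core agents are matched to one another by listed pairs. The two italicized statements show that these pairs belong to stage $s$. The filler pairs are then forced. What remains of row $(s,t)$ is a path, which has only one perfect matching. In a row $(s,t')$ with $t'\ne t$, let $p_{t',i}$ be the partner of $q^s_{t'}$. Removing these two agents leaves paths, so $i$ determines the rest of the row. In particular $a^s_{t',i+1}$ holds $p_{t',i+1}$. The pair $(p_{t',i},a^s_{t',i+1})$ then blocks $m'$ unless $i=k'$. Hence $m'=m$.
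\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $T$ be the largest expected stopping time over the markets $u^{k,\rho}$. We may assume it is finite. A \emph{sample of row $\rho$} is a sample of one of the $L+2$ pairs carrying its offsets. Different rows have disjoint sets of such pairs. Say that an announced matching \emph{names} $(s,t)$ if $(z_s,q^s_t)$ is its only pair of that form.

Put $\kappa=\lfloor L/(200\Delta^2)\rfloor$. Let $A_\rho$ be the event that, within $10T$ rounds, the algorithm either requests more than $\kappa$ samples of row $\rho$ or stops and names $\rho$. By Lemma~\ref{lem:hard} and Markov's inequality, $A_\rho$ has probability at least $0.8$ under $u^{k,\rho}$.

Truncate the run after $10T$ rounds, or when it requests sample number $\kappa+1$ of row $\rho$, before that sample is observed. The truncated run determines $A_\rho$. For this run, \eqref{eq:KL} gives
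\[
\mathrm{KL}\big(\PP_{u_0^{k,\rho}}\|\PP_{u^{k,\rho}}\big)\le\frac{8\kappa\Delta^2}{L}\le0.04,\qquad
\frac1L\sum_{k_\rho=1}^L\mathrm{KL}\big(\PP_{u_0^{k,\rho}}\|\PP_{u^{k}}\big)\le\frac{2\kappa\Delta^2}{L}\le0.01.
\]
The second bound uses the fact that $u_0^{k,\rho}$ does not depend on $k_\rho$.

Draw $k$ uniformly and run the algorithm on $u^k$. By Pinsker's and Jensen's inequalities, each $A_\rho$ has probability at least $0.8-\sqrt{0.02}-\sqrt{0.005}>1/2$. In any run, at most $1+10T/(\kappa+1)$ of these events occur. Therefore $10T/(\kappa+1)\ge L^3/2-1\ge L^3/4$, and
\[
T\ \ge\ \frac{L^4}{8000\,\Delta^2}\ \ge\ \frac{L^3}{256000}\,\Ts(u^{k,\rho})\qquad\text{for all }k,\rho.
\]
Since $L\ge\sqrt{n/20}$, the market attaining $T$ proves the theorem.
\end{proof}

\section{Stopping Rule}\label{app:stop}
\begin{lemma}\label{lem:test}
Condition on everything that precedes the test \eqref{eq:test} in phase $j$, and assume $\widehat T<\infty$. If $m$ is unstable, the test accepts with probability at most $\delta/(2j^2)$. If $\ud\le d$, it accepts with probability at least $1-\eps$. It uses at most
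\[
(1+\eps)\,\widehat T\log(1/\delta)+C\ell\,\widehat T/\eps+MK
\]
samples.
\end{lemma}
\begin{proof}
Let $Z_e$ be the left side of \eqref{eq:test}. The player's and the arm's rewards are independent. So $Z_e$ is Gaussian, with mean $\sum_v(\ud_{v,e})_+d_{v,e}/\sigma^2_{v,e}$ and variance $V_e=\sum_v(\ud_{v,e})_+^2/\sigma^2_{v,e}$. Feasibility of $\widehat N$ gives $V_e\ge(\zeta+\zeta')^2$.

If $e$ blocks $m$, the mean is at most $0$. Then $\PP(Z_e\ge\zeta\sqrt{V_e})\le\exp(-\zeta^2/2)=\delta/(2j^2)$.

If $\ud\le d$, the mean is at least $V_e$. Then $\PP(Z_e<\zeta\sqrt{V_e})\le\exp(-\zeta'^2/2)=\exp(-\ell)$ for each $e$, and $MK\exp(-\ell)\le\eps$.

The sample bound follows from $(\zeta+\zeta')^2\le(1+\eps)\zeta^2+(1+1/\eps)\zeta'^2$ and $\log(2j^2)\le2\ell$.
\end{proof}

\section{Fractional Certificates}\label{app:frac}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
In this proof, ``matched'' and ``partner'' refer to $\ms$. Call a pair $e\notin\ms$ \emph{attractive} to $v\in e$ if $v$ is unmatched or $e\succ_v\ms_v$. By stability, no pair is attractive to both of its agents. Let $Z$ be the set of pairs outside $\ms$ that are attractive to neither.

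Let $\alpha_v$ be the $x$-weight of the pairs attractive to $v$, and let $U$ be the sum of $\alpha_v$ over unmatched arms. For $e=(p,a)\in\ms$ put
\[
\sigma_e=x_e+\alpha_p+\alpha_a-1,
\]
so that $\xi_e=(-\sigma_e)_+$. The total weight of $x$ is $M$, so $\sum_{e\in\ms}\sigma_e+U+x(Z)=0$. Hence
\begin{equation}\label{eq:budget}
\sum_{e\in\ms}(\sigma_e)_++U+x(Z)=\sum_{e\in\ms}\xi_e\le\Xi(x).
\end{equation}

\emph{Pointers.} For a matched agent $v$, let $\nx(v)$ be its favorite among the pairs in $E_v$ that are attractive to the other agent, if there are any. Stability gives $\ms_v\succ_v\nx(v)$. If the other agent of $\nx(v)$ is matched, let $\pi(v)$ be that agent's partner. Thus $\pi(v)$ is on the same side as $v$.

The partial map $\pi$ has no cycle. This is the usual rotation argument, which we recall. Given a cycle, replace $\ms_v$ by $\nx(v)$ for each $v$ on it. The result is a matching $m'\ne\ms$ in which no agent on the opposite side is worse off. Suppose $e=\{v,w\}$ blocks $m'$, where $v$ is on the side of the cycle. Then $e$ is attractive to $w$, so $v$ is matched and $\ms_v\succ_v e$. Therefore $v$ is on the cycle and $e\succ_v\nx(v)$. This contradicts the choice of $\nx(v)$. So $m'$ would be a second stable matching.

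\emph{Following the pointers.} For matched $v$ put $\beta_v=1-x_{\ms_v}-\alpha_v$. If $w$ is the partner of $v$, then
\begin{equation}\label{eq:ab}
\alpha_w=\beta_v+\sigma_{\ms_v}.
\end{equation}
Suppose $e=\nx(v)=\{v,w\}$ exists. The pairs that $v$ ranks strictly between $\ms_v$ and $e$ lie in $Z$. The pair $e$, and all pairs that $w$ prefers to it, are attractive to $w$. So the definition of $\xi_e$ gives $1-\xi_e\le\alpha_v+x_{\ms_v}+x(Z\cap E_v)+\alpha_w$. That is,
\begin{equation}\label{eq:step}
\beta_v\le x(Z\cap E_v)+\xi_{\nx(v)}+\alpha_w.
\end{equation}
If $w$ is matched, then $\alpha_w\le\beta_{\pi(v)}+(\sigma_{\ms_w})_+$ by \eqref{eq:ab}. If it is unmatched, then $\alpha_w\le U$.

Suppose instead that $\nx(v)$ does not exist. Then all pairs that $v$ ranks below $\ms_v$ lie in $Z$, so
\begin{equation}\label{eq:end}
\beta_v=x(Z\cap E_v)+1-x(E_v)\le x(Z\cap E_v)+U.
\end{equation}
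Here we used that $1-x(E_v)$ is zero for players, and that its sum over the matched arms is $U$.

Now apply \eqref{eq:step} along the path $v,\pi(v),\pi^2(v),\dots$. The path ends either with a pointer to an unmatched arm or with \eqref{eq:end}. Its agents are distinct and on the same side. So the sets $Z\cap E_v$ along it are disjoint, and each $\sigma_e$ is used at most once. The pairs $\nx(\cdot)$ along it are disjoint too, so their values of $\xi$ sum to at most $\Xi(x)$. With \eqref{eq:budget}, this gives $\beta_v\le2\,\Xi(x)$ for every matched $v$.

Finally, for $e=(p,a)\in\ms$, equations \eqref{eq:ab} and \eqref{eq:budget} give
\[
1-x_e=\beta_p+\alpha_p=\beta_p+\beta_a+\sigma_e\le5\,\Xi(x).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:light}]
For a claim $c=(v,f,e)$, let $\bar c=(v,e,f)$ be its reverse, and put $r_c=x_f-y_c\ge0$. Then
\[
r_cr_{\bar c}=x_fx_e-x_ey_c-x_fy_{\bar c}+y_cy_{\bar c}.
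\]
Sum this over all claims. The first term contributes
\[
\sum_vx(E_v)^2-2\sum_ex_e^2\ \le\ 2M-2\sum_ex_e^2.
\]
By \eqref{eq:cert}, the two subtracted terms together amount to
\[
2\sum_ex_e\sum_{v\in e}\sum_{f}y_{v,f,e}\ \ge\ 2\sum_ex_e(1-x_e)=2M-2\sum_ex_e^2.
\]
Exactly one of $c$ and $\bar c$ is false, and a false claim of positive weight has $|d(\bar c)|\le\omega$. Therefore
\begin{equation}\label{eq:quad}
\sum_cr_cr_{\bar c}\ \le\ \sum_cy_cy_{\bar c}\ =\ 2\sum_{c\text{ false}}y_cy_{\bar c}\ \le\ 2\lambda Q.
\end{equation}

Let $S$ be a set of disjoint pairs. For an agent $v$ in a pair $e\in S$, let $F_v$ be the set of $f$ such that $(v,f,e)$ is false and has positive weight. Put $w_{v,f}=y_{v,f,e}\le\lambda$ for $f\in F_v$, and $\phi_v=\sum_{f\in F_v}w_{v,f}$. A true claim $(v,f,e)$ has $f\succ_ve$ and weight at most $x_f$. So \eqref{eq:cert} implies
\begin{equation}\label{eq:xiphi}
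\xi_e(x)\le\sum_{v\in e}\phi_v\qquad\text{for } e\in S.
\end{equation}

Take distinct $f,f'\in F_v$ and let $c=(v,f,f')$. Both $u_v(f)$ and $u_v(f')$ lie in $[u_v(e)-\omega,u_v(e))$, so $|d(c)|\le\omega$. Since $w_{v,f}\le x_f$, we have $(w_{v,f}-y_c)_+\le r_c$. Similarly $(w_{v,f'}-y_{\bar c})_+\le r_{\bar c}$. Hence
\[
w_{v,f}\,w_{v,f'}\ \le\ (w_{v,f}-y_c)_+\,w_{v,f'}+\lambda y_c\ \le\ r_cr_{\bar c}+\lambda y_{\bar c}+\lambda y_c.
\]
Sum over all $v$ covered by $S$ and all ordered pairs $f\ne f'$ in $F_v$. Each claim appears at most once as $c$, because the pairs of $S$ are disjoint. By \eqref{eq:quad} and (ii), the sum is at most $4\lambda Q$. The diagonal terms satisfy $\sum_{v,f}w_{v,f}^2\le\lambda Q$. Thus $\sum_v\phi_v^2\le5\lambda Q$.

The set $S$ covers at most $2M$ agents. By \eqref{eq:xiphi} and the Cauchy--Schwarz inequality, $\sum_{e\in S}\xi_e(x)\le\sqrt{10M\lambda Q}$.
\end{proof}

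\section{Sample Complexity}\label{app:upper}
\begin{proof}[Proof of Proposition~\ref{prop:phase}]
\emph{Intervals.} Given the samples drawn before it, each interval misses its margin with probability at most $2\exp(-\ell)$. There are at most $2K^3$ claims, so steps 1 and 2 form at most $2K^3(R+1)$ intervals. Step 4 measures only at levels with $4^h\le22B$. There are at most $4jK$ such levels, each with at most $2K^2$ intervals. The total is at most $3jK^3R$, and a union bound gives failure probability at most $\eps$.

\emph{Samples.} Step 1 uses at most $16\ell M\sqrt KB+MK$ samples. In step 2, measuring $c$ uses at most $130\ell/D(c)^2$ samples, since $D(c)\le1$. The value $D(c)$ changes only when $c$ itself is measured. So before each measurement, $c$ has collected weight at least $1$ at its current value of $D(c)$. Each certificate has $\sum_cy_c/D(c)^2\le B$, so step 2 uses at most $130\ell RB$ samples.

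In step 4, a charge of $4^h$ pays for at most $68\ell4^h/\eps^2$ samples. The step therefore uses $O(\ell B/\eps^2)$ samples. If it finishes, then $H(\ud,m)$ is at most the total charge, which is at most $22B$. Lemma~\ref{lem:T}(a) gives $\widehat T\le176B$.

From now on the phase is clean and $\ms$ is the unique stable matching. Throughout step 2 we then have $d(c)\le D(c)\le d(c)+\omega$.

\emph{Part (a).} If step 1 goes directly to step 4, all empirical rankings are correct and $m=\ms$. Otherwise we apply Lemma~\ref{lem:light} to $(\bar x,\bar y)$, which is a fractional certificate by linearity.

A claim with $d(c)<-\omega$ has $D(c)<0$ and is never used. A false claim starts with $D(c)<\omega$, and each measurement reduces $D(c)$ to less than half its value. It is no longer used once $D(c)<B^{-1/2}=\omega K^{-1/4}$. So it is used at no more than $\lceil\frac14\log_2K\rceil\le\log_2K$ values of $D(c)$, and it collects weight less than $2$ at each. Thus (i) holds with $\lambda=2\log_2(K)/R$.

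A claim with $|d(c)|\le\omega$ has $D(c)\le2\omega$. In each certificate, such claims therefore have total weight at most $4\omega^2B$. Thus (ii) holds with $Q=4\sqrt K$.

By the choice of $R$, we have $10M\lambda Q\le0.008$. Lemmas~\ref{lem:round} and~\ref{lem:light} give $\bar x_e\ge1-5\sqrt{0.008}>1/2$ for all $e\in\ms$. Each player has at most one pair of weight above $1/2$, so $m=\ms$.

In step 4, a pair deactivated at level $h$ has $g_e\ge2^{-h}$. Hence $d_{v,e}-\eps g_e\le\ud_{v,e}\le d_{v,e}$, and Lemma~\ref{lem:T}(b) bounds $\widehat T$.

\emph{Part (b).} Let $B\ge\Ts\ge H(d,\ms)$. Take $x$ to be the indicator of $\ms$. For each $e\notin\ms$, give weight $1$ to a claim $(v,\ms_v,e)$ attaining $g_e$. These claims have $D(c)\ge g_e\ge B^{-1/2}$, and their cost is at most $H(d,\ms)\le B$. So every linear program in step 2 is feasible, and the argument above gives $m=\ms$.

In step 4, the pair $e$ is deactivated no later than the first level with $2^{-h}\le g_e/2$. At that level $4^h<16/g_e^2$. The total charge to $e$ is thus below $22/g_e^2$, and the step finishes.
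\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every announced matching has passed the test. By Lemma~\ref{lem:test}, the error probability on any market is at most $\sum_j\delta/(2j^2)\le\delta$.

On any market, $\omega$ is eventually smaller than every $|d(c)|$, and $B$ eventually exceeds $H(d,m)$ for all stable $m$. A clean phase then obtains a stable matching in step 1 and finishes step 4, as in the proof of part (b). From then on each phase stops with probability at least $1-2\eps$. So $\tau<\infty$ almost surely.

Now assume uniqueness. Write $B_j$ and $\ell_j$ for the parameters of phase $j$, and $P_j$ for the probability that this phase is reached. Let $J\ge1$ be the first index with $B_J\ge\Ts$. Since $MK\le2\Ts$, we have $B_J\le4\Ts$ and $J\le\log_2\Ts+1$.

By Proposition~\ref{prop:phase} and Lemma~\ref{lem:test}, $P_{J+i}\le(2\eps)^i\le6^{-i}$. This bounds the expected number of phases. Also $\ell_J\le C\Lambda$ and $\ell_{J+i}\le\ell_J+i$, so
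\begin{equation}\label{eq:sums}
\sum_jP_jB_j\le C\Ts,\qquad\sum_jP_j\ell_jB_j\le C\Lambda\Ts.
\end{equation}

Let $\widehat T_j$ be the value of $\widehat T$ in phase $j$, or $0$ if that phase runs no test. By Proposition~\ref{prop:phase} and Lemma~\ref{lem:test}, phase $j$ uses at most
\[
(1+\eps)\,\widehat T_j\log(1/\delta)+C(R+\eps^{-2})\,\ell_jB_j
\]
samples. Each test in a clean phase accepts with conditional probability at least $1-\eps$. The expected number of such tests is therefore at most $1/(1-\eps)$. Separating clean phases from the others gives
\[
\E\sum_j\widehat T_j\ \le\ \frac{\Ts}{(1-\eps)(1-3\eps)^2}+176\,\eps\sum_jP_jB_j\ \le\ (1+C\eps)\Ts.
\]
Together with \eqref{eq:sums}, this proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(a)]
Set $d(c)=D(c)=+\infty$ for true claims of arms, and $d(c)=D(c)=-\infty$ for false ones. These claims are never measured. The true ones cost nothing in step 2, and the false ones are never used. Step 1 uses the known rankings of the arms. In step 4, in the test and in $H$, omit the pairs whose arm prefers its partner. For the other pairs use only the player's term. A blocking pair is never omitted, so Lemma~\ref{lem:test} still holds, as does Lemma~\ref{lem:T}.

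Lemma~\ref{lem:round} depends only on rankings. The proof of Lemma~\ref{lem:light} is unchanged, with $F_v=\emptyset$ for arms. The inequality $MK\le2\Ts$ was used only to bound $B_J$ and $J$. We now use $B_J\le2(\Ts+MK)$ in its place.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}(b)]
Replace steps 1--4 by the following. Sample uniformly so as to measure all claims to width $\eps(2B)^{-1/2}$, and let $\ud$ consist of the lower ends. Choose $m$ to minimize $\widehat T=T(\ud,m)$ over all matchings. Run the test if $\widehat T\le2B$. Before the test, this uses $O(\eps^{-2}MK\ell B)$ samples.

Suppose the phase is clean and $\Ts\le2B$. A matching attaining $\Ts$ has $g_e\ge(2B)^{-1/2}$ for all $e$, by Lemma~\ref{lem:T}(a). So Lemma~\ref{lem:T}(b) gives $\widehat T\le(1-3\eps)^{-2}\Ts\le2\Ts$.

In a clean phase we also have $\Ts\le\widehat T$, because $\ud\le d$. Hence $\widehat T\le(1-3\eps)^{-2}\Ts$ whenever a clean phase runs the test, and every clean phase with $B\ge\Ts$ runs it. The summation over phases is now the same as for Theorem~\ref{thm:upper}.
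\end{proof}

\section{Multiple Stable Matchings}\label{app:multi}
One construction proves Theorems~\ref{thm:one}(b) and~\ref{thm:multi}(a). The arms' means are the same in all its markets, so the argument applies to both learning models.

Let $L\ge3$ and $1\le S\le L-2$ with $L+S\le n$, and put $W=LS$. The players are $p_w$, with $w$ taken modulo $L$, and $z_2,\dots,z_S$. The arms are $a_w$, with $w$ taken modulo $L-1$, together with $q_1,\dots,q_S$ and $a_\infty$. Thus $K=L+S=M+1$. Define the pairs
\[
e_w=(p_w,a_w)\ \ (2\le w<W+L),\qquad e_{W+L}=(p_W,a_\infty),\qquad h_w=(p_w,q_{\lceil w/L\rceil})\ \ (1\le w\le W).
\]
They are distinct, since $L$ and $L-1$ are coprime and $W+L\le L(L-1)$. Each arm $a_i$, and $a_\infty$, lists its pairs $e_w$ in decreasing order of $w$. The other lists are
\begin{gather*}
p_i:\ e_i\succ\{e_{i+L},h_i\}\succ\{e_{i+2L},h_{i+L}\}\succ\dots\succ\{e_{i+W},h_{i+W-L}\}\qquad(1\le i\le L),\\
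q_s:\ z_{s+1}\succ p_L\succ\dots\succ p_1\succ z_s,\qquad\qquad z_s:\ q_s\succ q_{s-1},
\end{gather*}
with nonexistent entries omitted.

Assign means as in Appendix~\ref{app:lists}. Let $u^0$ have all offsets zero. It contains ties, so it is not a market, but an algorithm can be run on it. For a small $\iota\in(0,\Delta)$, let $u^w$ be the market in which the player's offset is $+\Delta$ for $h_w$ and $-\iota$ for every other $h_{w'}$.

\begin{lemma}\label{lem:cheap}
In both models $\Ts(u^w)+MK\le17/\Delta^2$. If $S=1$, then $u^w$ has a unique stable matching.
\end{lemma}
\begin{proof}
Put $s=\lceil w/L\rceil$. Let $m$ consist of $h_w,e_{w+1},\dots,e_{w+L-1}$, the pairs $(z_r,q_{r-1})$ for $2\le r\le s$, and the pairs $(z_r,q_r)$ for $r>s$.

Arms clearly reject the pairs $e_{w'}$ with $w'\le w$, the pairs $h_{w'}$ with $w'<w$, and the pairs $(z_r,q_r)$ with $r\le s$. Players clearly reject the pairs $e_{w'}$ with $w'>w+L$, the pairs $h_{w'}$ with $w'>w$, the pairs $(z_r,q_{r-1})$ with $r>s$, and all unlisted pairs. The one remaining pair is $e_{w+L}$, which has $g_e\ge\Delta$. So $H\le2/\Delta^2$ and $\Ts\le16/\Delta^2$. Also $MK\le n^2\le1/\Delta^2$.

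Let $S=1$. In every stable matching, all agents except $a_\infty$ have listed partners. Without $q_1$, the listed pairs form a path. So the pair $h_i$ containing $q_1$ determines the matching. The pair $e_{i+L}$ blocks that matching unless $i=w$.
\end{proof}

The next lemma says that $u^0$ has no super-stable matching in the sense of \cite{irving}. Its proof follows the proposal sequence used there.

\begin{lemma}\label{lem:nosuper}
Every matching $m$ has a pair $e\notin m$ with the following two properties. Its player ranks $e$ in a tier at least as high as that of its partner. Its arm is unmatched or prefers $e$ to its partner.
\end{lemma}
\begin{proof}
Suppose not. Then the following holds:
\begin{quote}
$(*)$ If the player of a pair $e$ is matched no higher than the tier of $e$, then the arm of $e$ holds $e$ or a pair it prefers to $e$.
\end{quote}
We show by induction on $w\in[W]$ that $p_w$ is matched no higher than the tier $\{e_{w+L},h_w\}$. For $w=1$ this is its top tier.

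Assume the statement up to some $w<W$. The pairs that $p_{w+1}$ ranks above the tier $\{e_{w+1+L},h_{w+1}\}$ have the form $e_i$ with $2\le i\le w+1$, or $h_i$ with $i<w$. We exclude both kinds.

For $e_i$, apply $(*)$ to $e_{i-1+L}$, using the statement for $i-1$. Its arm is $a_i$, which therefore holds a pair it prefers to $e_i$.

For $h_i$, apply $(*)$ to $h_{i+1}$, using the statement for $i+1$. If these two pairs have the same arm, it holds a pair it prefers to $h_i$. Otherwise $i=sL$ for some $s<S$, and $q_{s+1}$ does not hold $z_{s+1}$. Then $(*)$ applied to $(z_{s+1},q_s)$ shows that $q_s$ holds $z_{s+1}$. In both cases $h_i\notin m$. This completes the induction.

Every arm occurs in some pair $e_{w+L}$ or $h_w$ with $w\in[W]$. By $(*)$, all arms are then matched. This contradicts $K=M+1$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:one}(b) and~\ref{thm:multi}(a)]
Put $T_0=W/(2\Delta^2)$. Break the ties in $u^0$ by giving the pairs $h_w$ independent uniform offsets $\pm\iota$ on the players' side. By Lemma~\ref{lem:nosuper}, each fixed matching is then unstable with probability at least $1/2$. As $\iota\to0$, the law of the first $T_0$ rounds in each of these markets converges in total variation to the law under $u^0$. So $\delta$-correctness implies
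\[
\PP_{u^0}(\tau\le T_0)\le2\delta\le0.2.
\]

Under $u^0$, some pair $h_w$ is sampled at most $T_0/W$ times in expectation during the first $T_0$ rounds. For these rounds, \eqref{eq:KL} gives $\mathrm{KL}(\PP_{u^0}\|\PP_{u^w})\le1/4+T_0\iota^2/2$. Choose $\iota$ small enough that this is at most $1/2$. Then $\PP_{u^w}(\tau\le T_0)\le0.7$, and by Lemma~\ref{lem:cheap},
\[
\E_{u^w}[\tau]\ \ge\ 0.3\,T_0\ \ge\ \frac{W}{120}\,\big(\Ts(u^w)+MK\big).
\]
The choice $L=n-1$, $S=1$ proves Theorem~\ref{thm:one}(b). The choice $L=\lfloor n/2\rfloor+1$, $S=L-2$ proves Theorem~\ref{thm:multi}(a).
\end{proof}

\end{document}
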